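\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Wpop}{W_{\mathrm{pop}}}
\newcommand{\Wemp}{W_{\mathrm{emp}}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\pol}{\mathrm{polar}_0}
\newcommand{\act}{\mathrm{act}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\emp}{\mathrm{emp}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Sharp Polar-Exposure Threshold for Delaying\\ Memorization in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
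Polar updates, the idealized form of Muon, learn population structure quickly, but they also fit the training sample sooner. \citet{wang2026} proved that limited polar exposure followed by gradient flow suffices for a memorization delay linear in the dataset size $n$. Their proof assumes that the target is aligned with the feature covariance and that the spectrum is separated. We remove both assumptions in the Gaussian random-feature denoiser and replace the sufficient condition by a sharp threshold. Let the dimension $d$ and width $p$ satisfy $d\ll n\ll p$, with $n$ polynomial in $d$. For every schedule, memorization occurs when squared polar exposure plus gradient time reaches order $n$. When $d^k\ll n\ll d^{k+1}$, we determine the whole memorization curve, uniformly over time and over data-dependent schedules. The curve yields an explicit critical exposure of order $\sqrt n$. Below it the delay is linear in $n$, and we find the leading constant for schedules that spend their exposure early. Above it, memorization has occurred by the time the exposure is spent. For general least-squares problems with a separated spectrum, we also prove the linear delay without alignment, allowing finite steps, momentum and inexact orthogonalization.
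\end{abstract}

\section{Introduction}
\label{sec:intro}
A denoiser trained on $n$ examples first learns the data distribution and later fits features of its particular sample. Under gradient training, the second stage begins after a time that grows linearly in $n$ \citep{bonnaire2025,favero2025}. Muon \citep{jordan2024} orthogonalizes its updates and so discards the small gradient magnitudes that keep this stage slow. A schedule that starts with Muon must therefore decide how much polar training it can afford.

\citet{wang2026} study this question through the cumulative weight of the polar update, which they call exposure. Their controller, Quality-Gated De-whitening (QGD), uses polar updates until a quality target is met and then moves to fixed-gain momentum. Their recovery theorem shows that the delay is again of order $n$ if exposure stays within a margin. The theorem concerns an aligned model, in which each singular direction of the target is a covariance eigenvector and carries either population signal or empirical fluctuation. The amplitudes and eigenvalues of these directions are assumed.

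The random-feature denoiser that motivates this model does not satisfy its hypotheses. Alignment with disjoint channels forces the ranks of the population readout and the fluctuation to sum to at most $d$. In the regime we study, each has rank $d-o(d)$ (Appendix~\ref{app:static}). The two components share their output directions, and the polar map couples them nonlinearly.

We analyze this coupled system directly. For isotropic data and $d^k\ll n\ll d^{k+1}$, the answer is short. Let $g_k$ be the Hermite tail of the activation defined in \eqref{eq:constants}, let $\sigma$ be the noise level, and let $\gamma$ be the gradient gain. The critical exposure for memorization level $\theta$ is $\theta\sqrt{n/g_k}$. A schedule that spends exposure $\chi\sqrt{n/g_k}$ early, with $\chi<\theta$, reaches that level at time:
\begin{equation}
\tau_\theta=(1+o(1))\,\frac{(1+\sigma^2)\,n}{\gamma\sigma^2g_k}\,\log\frac{1-\chi}{1-\theta}.
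\label{eq:headline}
\end{equation}
Any fixed quality target needs exposure only $O(\sqrt d)$, which is a vanishing fraction of the critical value.

The paper makes three contributions:
\begin{itemize}
\item We determine the memorization curve of the finite-width random-feature denoiser under every mixture of polar and gradient flow, with no alignment or spectral hypothesis (Theorem~\ref{thm:curve}).
\item We identify the critical exposure and the resulting delay to leading order (Theorem~\ref{thm:threshold}). In particular, QGD with a fixed quality target and a fixed decay envelope has a linear delay in this model without any margin assumption.
\item For arbitrary data with a separated spectrum, we remove alignment from the recovery theorem and give a converse (Proposition~\ref{prop:delay}). We then extend the delay to discrete updates with momentum and any bounded orthogonalizer (Proposition~\ref{prop:momentum}).
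\end{itemize}

\section{Related work}
\label{sec:related}
\citet{george2025} computed learning curves for random-feature score matching, and \citet{bonnaire2025} traced the two training timescales to two parts of the covariance spectrum. \citet{latourelle2026} derive exact gradient-flow risk trajectories for kernel denoisers with $n\asymp d$. They show that the learned denoiser is a linear map plus localized bumps at the training points. \citet{urfin2026} describe the kernel spectrum at linear and polynomial sample sizes. For $k=1$, our rates $\mu_j$ agree with their memorization eigenvalues in the limit of many noise draws. The gradient-flow timescale is thus known from these works. They concern linear dynamics, whereas the exposure threshold depends on the nonlinear polar flow. Our feature estimates use the separation of low and high polynomial degrees familiar from \citet{elkaroui2010} and \citet{mei2022}.

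The closest result is that of \citet{wang2026}, from whom we take the model, the mixed flow and both progress measures. Other explicit analyses of spectral updates also reduce the dynamics to scalar channels \citep{vasudeva2025,ma2026}. \citet{kim2026} study the storage capacity of Muon in associative memory, and \citet{gonon2026} show that finite steps can change its behavior even on quadratics. \citet{liu2026} prove well-posedness for a smoothed polar flow and compare it with the exact flow while singular values stay away from zero.

We use the same smoothing, together with the classical monotonicity argument for subgradient flows \citep{brezis1973}, which also covers changes of rank. Reading the polar factor as a preconditioned gradient is standard \citep{bernstein2024}. We estimate the resulting linear system with a contour integral of the kind used in operator-valued functional calculus \citep{kalton2001}. With one output coordinate, the time polar flow needs to finish is the length of the gradient-flow path, studied by \citet{gupta2021}.

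\section{Exposure controls the delay without alignment}
\label{sec:general}
Data $x\in\mathbb R^d$ are observed as $y=x+\sigma\varepsilon$, with $\varepsilon\sim\mathcal N(0,I)$. The denoiser $W\phi(y)$ has $p$ fixed features and training loss $L_n(W)=\Eh|W\phi(y)-x|^2$. Here $\Eh$ averages over the training points $x_1,\dots,x_n$ and integrates over the noise. Let $K_n=\Eh[\phi\phi^\top]$ and let $\Wemp$ be the minimum-norm minimizer of $L_n$. Their population counterparts are $K$ and $\Wpop$, and the fluctuation is $\Delta=\Wemp-\Wpop$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Set $\langle X,Y\rangle=\tr(XY^\top)$, $\langle X,Y\rangle_n=\langle XK_n,Y\rangle$, $\|X\|_n^2=\langle X,X\rangle_n$ and $\|X\|_K^2=\langle XK,X\rangle$. With nonzero denominators, progress is measured by:
\[
\gen(t)=\frac{\|W_t-\Wpop\|_K^2}{\|\Wpop\|_K^2},\qquad
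\mem(t)=\frac{\langle W_t-\Wpop,\Delta\rangle_n}{\|\Delta\|_n^2},\qquad
\tau_\theta=\inf\{t:\mem(t)\ge\theta\},
\]
where $0<\theta<1$.

\paragraph{The Mixed Flow.}
Put $E_t=\Wemp-W_t$ and $G_t=E_tK_n$. A schedule is any measurable $\alpha:[0,\infty)\to[0,1]$. For gains $\eta,\gamma>0$, training follows:
\begin{equation}
\dot W_t=\eta\alpha(t)\,\pol(G_t)+\gamma(1-\alpha(t))\,G_t,\qquad W_0=0.
\label{eq:flow}
\end{equation}
The map $\pol$ replaces each nonzero singular value by one. Define the exposure and the gradient time as:
\[
a(t)=\eta\int_0^t\alpha,\qquad b(t)=\gamma\int_0^t(1-\alpha),\qquad\text{so that}\quad t=\frac{a(t)}\eta+\frac{b(t)}\gamma .
\]
A gated schedule has $\alpha=1$ up to a time $t_s$ and $A_\infty=\int_{t_s}^\infty\alpha<\infty$. Its total exposure is $a_\infty=\eta(t_s+A_\infty)$. The following estimates take the place of the scalar solution available under alignment.

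\begin{lemma}[Basic estimates for the mixed flow]
\label{lem:flow}
Equation \eqref{eq:flow} has a unique locally absolutely continuous solution. Let $\omega>0$ satisfy $\omega\ge\|\Wemp K_n^{1/2}\|$, and set $\T_\omega(t)=b(t)+a(t)^2/(4\omega^2)$. For every eigenpair $(\lambda,v)$ of $K_n$:
\begin{equation}
|E_tv|\le e^{-\lambda\T_\omega(t)}|\Wemp v|,\qquad \|W_t\|\le3\omega\sqrt{\T_\omega(t)}.
\label{eq:modes}
\end{equation}
Moreover, $W_t=\Wemp$ once $a(t)>10\sum_{i\in\mathbb Z}\|\Wemp P_i\|$, where $P_i$ is the spectral projection of $K_n$ for $[2^i,2^{i+1})$.
\end{lemma}
The proof is in Appendix~\ref{app:flow}.

\paragraph{Recovery under Spectral Separation.}
We call the problem \emph{separated} if some orthogonal projection $P$ commutes with $K_n$ and satisfies:
\begin{equation}
\Delta P=\Delta,\qquad \Wpop P=0,\qquad \mu_-P\preceq K_nP\preceq\mu_+P,\qquad \mu_->0.
\label{eq:separated}
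\end{equation}
The aligned disjoint-channel model is a special case. Condition \eqref{eq:separated} allows the two components to share all output directions, and it allows each singular vector to mix many eigenvalues. Define $\nu=\eta\|\Delta K_n\|_*/\|\Delta\|_n^2$.

\begin{proposition}[Recovery and its converse without alignment]
\label{prop:delay}
Assume \eqref{eq:separated} and take a gated schedule. Suppose that $\tau_\theta>t_s$ and $\varepsilon_\theta:=\theta-\mem(t_s)-\nu A_\infty>0$; both hold if $\nu(t_s+A_\infty)<\theta$. Then, with $\varrho_s=\|E_{t_s}P\|_n/\|\Delta\|_n\le1$:
\begin{equation}
t_s+\frac{\varepsilon_\theta}{\gamma\mu_+}\le\tau_\theta\le t_s+A_\infty+\frac1{\gamma\mu_-}\log\frac{\varrho_s}{1-\theta}.
\label{eq:delay}
\end{equation}
Conversely, if $\Wemp P_i\ne0$ for at most $N$ indices $i$, every schedule has $\mem(t)=1$ once $a(t)>10N\|\Wemp\|$.
\end{proposition}
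Nuclear-norm duality gives the lower bound, and Lemma~\ref{lem:flow} gives the rest (Appendix~\ref{app:delay}). For aligned channels, our lower bound is exactly that of \citet{wang2026}, including their version with unequal channels. For equal channels $\varrho_s=1-\mem(t_s)$, and the additive term $A_\infty$ replaces their hypothesis $\nu\ge\gamma\mu$.

The two directions match in order. Suppose that $\Delta$ has $r$ comparable nonzero singular values, $\|\Delta\|_F^2=\Theta(n)$ and $\|\Wpop\|=O(\|\Delta\|)$. If $N$ and $\mu_+/\mu_-$ are bounded, both the safe exposure $\theta\eta/\nu$ and the exposure in the converse are $\Theta(\sqrt{n/r})$.

\paragraph{Momentum and Inexact Orthogonalization.}
The delay also survives the discrete form of the QGD update. For integer $t$ and $\alpha_t\in[0,1]$, consider:
\begin{equation}
W_{t+1}=W_t+\eta\alpha_tX_t+\gamma(1-\alpha_t)\sum_{i=0}^tw_iG_{t-i},\qquad W_0=0,\qquad\|X_t\|\le1.
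\label{eq:discrete}
\end{equation}
For $0\le\beta<1$, heavy-ball momentum has $w_i=(1-\beta)\beta^i$. Nesterov momentum has $w_0=1-\beta^2$ and $w_i=(1-\beta)\beta^{i+1}$ for $i\ge1$. The direction $X_t$ may depend arbitrarily on the history. It can be a Newton--Schulz approximation applied to momentum, with its norm bound absorbed into $\eta$.

\begin{proposition}[Recovery for discrete momentum updates]
\label{prop:momentum}
Assume \eqref{eq:separated} and $\gamma\mu_+\le(1-\beta)/4$. If $A=\sum_{t\ge0}\alpha_t$ satisfies $\nu A<\theta$, then either momentum rule gives:
\[
\frac{\theta-\nu A}{\gamma\mu_+}\le\tau_\theta\le A+\frac{2}{(1-\beta)(1-\theta)\gamma\mu_-}.
\]
\end{proposition}
The proof shows that the impulse response on the slow band stays positive, whatever the schedule (Appendix~\ref{app:delay}).

\section{The random-feature denoiser has a sharp exposure threshold}
\label{sec:rf}
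\subsection{Model and effective channels}
We now drop \eqref{eq:separated}. Let the $x_i$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $\phi(y)=p^{-1/2}\act(Fy)$ with independent entries $F_{ij}\sim\mathcal N(0,1/d)$. This is the random-feature model of \citet{wang2026}; the factor $p^{-1/2}$ only rescales the two gains. We fix $\sigma>0$ and $C_0>1$, let $d\to\infty$, and assume:
\begin{itemize}
\item[(A1)] $n/d\to\infty$, $n\le d^{C_0}$ and $p/n\to\infty$.
\item[(A2)] The eigenvalues $\varsigma_j$ of $\Sigma$ lie in $[1/C_0,C_0]$, and $\tr\Sigma/d\to q$. Put $\rho^2=q+\sigma^2$.
\item[(A3)] The activation is fixed, Lipschitz and not affine, and $\E[z\,\act(\rho z)]\ne0$ for $z\sim\mathcal N(0,1)$.
\end{itemize}
Both ReLU and $\tanh$ satisfy (A3). Expand $\act(\ell z)=\sum_mh_m(\ell)\mathrm{He}_m(z)$ in orthonormal Hermite polynomials. For an integer $k\ge1$ and $j=1,\dots,d$, define:
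\begin{equation}
g_k=\sum_{m>k}h_m(\rho)^2\Big(\frac q{\rho^2}\Big)^m,\quad
s_j=\sqrt{\frac{n\varsigma_j}{g_k}},\quad
\mu_j=\frac{g_k\sigma^2}{n(\varsigma_j+\sigma^2)},\quad
\pi_j=\frac{\mu_js_j^2}{\sum_i\mu_is_i^2}.
\label{eq:constants}
\end{equation}
A Lipschitz polynomial is affine, so $g_k>0$. The numbers $s_j$, $\mu_j$ and $\pi_j$ will serve as the amplitude, rate and weight of the fluctuation in the $j$th principal direction of the data.

\subsection{The memorization curve}
\begin{theorem}[Memorization under every schedule]
\label{thm:curve}
Assume (A1)--(A3) and put $\T(t)=a(t)^2+b(t)$. There are a constant $C$ and a sequence $\epsilon_d\to0$ such that, with probability tending to one, the following hold simultaneously for all gains, all schedules and all $t>0$.
\begin{itemize}
\item[(i)] Memorization occurs when $\T$ is of order $n$:
\[
1-C\sqrt{n/\T(t)}-\epsilon_d\le\mem(t)\le C\sqrt{\T(t)/n}+\epsilon_d.
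\]
\item[(ii)] If $d\le\T(t)\le d(n/d)^{1/4}$, then $\gen(t)\le C\sqrt{d/\T(t)}+\epsilon_d$.
\item[(iii)] If $n/d^k\to\infty$ and $n/d^{k+1}\to0$ for a fixed integer $k\ge1$, then:
\begin{equation}
\Big|\mem(t)-1+\sum_{j=1}^d\pi_jr_j(t)\Big|\le\epsilon_d,\qquad
r_j(t)=e^{-\mu_jb(t)}\Big[1-\frac1{s_j}\int_0^te^{\mu_jb}\,da\Big]_+ .
\label{eq:curve}
\end{equation}
\end{itemize}
\end{theorem}
The proof has three steps (Appendices~\ref{app:static} and~\ref{app:main}). Second-moment estimates show that $\Delta$ is close, in prediction norm, to a matrix whose rows are nearly orthogonal approximate eigenvectors of $K_n$. Lemma~\ref{lem:flow} then shows that the population component is fitted before the fluctuation moves appreciably. Finally, a stability inequality compares the remaining flow with the scalar channels $r_j$. The polar map is discontinuous, so this comparison uses monotonicity. Its error does not grow with time.

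The event in Theorem~\ref{thm:curve} does not depend on the schedule. It therefore covers quality gates and copy feedback computed from the same data. By (ii), a polar prefix meets any fixed positive target for $\gen$ at exposure $O(\sqrt d)$. With fixed gains, a fixed QGD envelope adds exposure $O(1)$. The total is $o(\sqrt n)$, so (i) gives $\tau_\theta=\Theta(n)$ at every sample size allowed by (A1).

\subsection{Critical exposure and exact delay}
Define the critical exposure $a_\theta$ by:
\begin{equation}
\Psi(a_\theta)=\theta,\qquad \Psi(a)=\sum_j\pi_j\min\{a/s_j,1\}.
\label{eq:critical}
\end{equation}
It lies between $\theta\min_js_j$ and $\theta\max_js_j$, so $a_\theta=\Theta(\sqrt n)$.

\begin{theorem}[Sharp exposure threshold]
\label{thm:threshold}
In the setting of Theorem~\ref{thm:curve}(iii), fix $\eta,\gamma>0$ and $\theta,\kappa\in(0,1)$. With probability tending to one, the following hold for all schedules.
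\begin{itemize}
\item[(i)] If $a_\infty\le(1-\kappa)a_\theta$, then $\tau_\theta=\Theta(n)$.
\item[(ii)] If $a(t)\ge(1+\kappa)a_\theta$, then $\tau_\theta\le t$. Pure polar flow has $\tau_\theta=(1+o(1))a_\theta/\eta$.
\item[(iii)] In case (i), suppose that exposure is spent early: $a_\infty-a(t_1)=o(\sqrt n)$ for some $t_1=o(n)$. Then $\tau_\theta=(1+o(1))b_\theta/\gamma$, where $b_\theta$ solves:
\begin{equation}
\sum_j\pi_j\,[1-a_\infty/s_j]_+\,e^{-\mu_jb_\theta}=1-\theta.
\label{eq:exact}
\end{equation}
\item[(iv)] For the iteration \eqref{eq:discrete} with fixed $\beta$, suppose that $\eta A\sum_j\pi_j/s_j\le(1-\kappa)\theta$ and $\sup_tL_n(W_t)=O(d)$. Then $\tau_\theta=\Theta(n)$. The loss condition holds automatically if $\gamma\|K_n\|\le(1-\beta)/4$ and $A=O(\sqrt d)$.
\end{itemize}
\end{theorem}
Appendix~\ref{app:main} gives the proof. The initial loss is of order $d$, so the loss condition in (iv) allows growth by any constant factor. For $\Sigma=I$ we have $a_\theta=\theta\sqrt{n/g_k}$, and \eqref{eq:exact} becomes \eqref{eq:headline}. In that case (iv) covers the same range of exposures as (i).

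\section{Discussion and conclusion}
In the random-feature denoiser, quality requires exposure at most of order $\sqrt d$, while memorization by polar updates requires order $\sqrt n$. Equation \eqref{eq:curve} describes every schedule between and beyond these scales. It also shows that timing matters. Exposure spent at gradient time $b$ carries the weight $e^{\mu_jb}$, so for given totals $a$ and $b$, spending it first minimizes the limiting memorization. Finally, $g_k$ is nonincreasing in $k$. The critical exposure divided by $\sqrt n$ therefore steps upward when $n$ passes a power $d^k$ with $h_k(\rho)\ne0$.

\paragraph{Limitations.}
The exact results concern Gaussian data, fixed features, one noise level and $p\gg n$. When $n\asymp d^k$ with $k\ge2$, we obtain the orders but not the constants. For discrete updates we prove the delay but not its converse. The measure $\mem$ records fitting of the empirical fluctuation. For kernel denoisers such fitting need not produce copied samples \citep{latourelle2026}, and we make no claim about a sampler or a copy detector.

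\clearpage
\appendix
\begin{center}{\Large APPENDIX}\end{center}

\section{Proof of the basic flow estimates}
\label{app:flow}
We prove Lemma~\ref{lem:flow}. The rows of $\Wemp$ and of every update lie in the range of $K_n$. We restrict to this range and assume $K_n\succ0$.

\paragraph{Existence and Uniqueness.}
For $\epsilon>0$ put $\Lambda_\epsilon(G)=(GG^\top+\epsilon^2I)^{-1/2}G$, and put $\Lambda_0=\pol$. For all $\epsilon\ge0$, a singular value decomposition gives $\|\Lambda_\epsilon(G)\|\le1$ and $\langle\Lambda_\epsilon(G),G\rangle\ge\|G\|_*-d\epsilon$. Consequently:
\[
\langle\Lambda_\epsilon(G)-\Lambda_{\epsilon'}(G'),G-G'\rangle\ge-d(\epsilon+\epsilon').
\]
Consider $\dot E=-\dot a\,\Lambda_\epsilon(EK_n)-\dot b\,EK_n$ with $E_0=\Wemp$. For $\epsilon>0$ the right side is locally Lipschitz in $E$ with linear growth, so there is a global solution $E^\epsilon$. For any two solutions with $\epsilon,\epsilon'\ge0$, differentiation and the preceding inequality give:
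\[
\|E^\epsilon_t-E^{\epsilon'}_t\|_n^2\le2d(\epsilon+\epsilon')\,a(t).
\]
This proves uniqueness at $\epsilon=0$. It also shows that $E^\epsilon$ converges locally uniformly to a limit $E$ as $\epsilon\downarrow0$.

Along a subsequence, $\Lambda_\epsilon(E^\epsilon K_n)$ converges weakly in $L^2_{\rm loc}$ to some $\Lambda$. For almost every $t$ we then have $\dot E=-\dot a\Lambda-\dot bG$, $\|\Lambda\|\le1$ and $\langle\Lambda,G\rangle=\|G\|_*$. Thus $\Lambda$ is a subgradient of the nuclear norm at $G$. Every such subgradient has the form $\pol(G)+N$ with $G^\top N=0$ \citep{watson1992}.

It remains to remove $N$. Fix such a time $t>0$ at which $\|G_t\|_*$ is also differentiable. For either $X=\Lambda_t$ or $X=\pol(G_t)$, the nonnegative function $s\mapsto\|G_s\|_*-\langle X,G_s\rangle$ vanishes at $s=t$, so its derivative there is zero. Subtracting the two identities gives $0=\langle N,\dot G_t\rangle=-\dot a\|N\|_n^2$. Hence $\dot aN=0$, and the limit solves \eqref{eq:flow}.

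\paragraph{A Linear Representation.}
Fix $\epsilon>0$ and omit the superscript. The smoothed equation reads $\dot E=-\mathcal A_tEK_n$, where:
\[
\mathcal A_t=\dot a\,(G_tG_t^\top+\epsilon^2I)^{-1/2}+\dot b\,I\succeq\dot u\,I,\qquad
u=u_1+b,\qquad u_1(t)=\int_0^t\frac{da}{\|G\|+\epsilon}.
\]
Note that $u(t)>0$ for $t>0$. For $z\in\mathbb C$, let $\Phi_t(z)$ solve $\dot\Phi=-z\mathcal A_t\Phi$ with $\Phi_0=I$. Its Picard series shows that it is entire in $z$. Differentiating $|\Phi_t(z)\xi|^2$ for a complex vector $\xi$ gives:
\begin{equation}
\|\Phi_t(z)\|\le e^{-u(t)\operatorname{Re}z}\qquad(\operatorname{Re}z\ge0).
\label{eq:Phi}
\end{equation}
For every eigenpair $(\lambda,v)$ of $K_n$ we have $E_tv=\Phi_t(\lambda)E_0v$.

\paragraph{Decay of the Eigenmodes.}
Let $\mathcal C$ be the positively oriented boundary of the sector $|\arg z|<\pi/4$. The function $\sqrt z\,\Phi_t(z)$ is holomorphic in this sector, is continuous up to its boundary, and decays exponentially by \eqref{eq:Phi}. Cauchy's formula, applied on each eigenvector, gives:
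\[
G_t=\frac1{2\pi\mathrm i}\int_{\mathcal C}\sqrt z\,\Phi_t(z)\,E_0K_n^{1/2}\,(z-K_n)^{-1}\,dz.
\]
On $\mathcal C$ the resolvent has norm at most $\sqrt2/|z|$. Therefore:
\[
\|G_t\|\le\frac{\sqrt2\,\omega}\pi\int_0^\infty s^{-1/2}e^{-us/\sqrt2}\,ds
=\omega\sqrt{\frac{2\sqrt2}{\pi u}}\le\frac\omega{\sqrt{u(t)}}.
\]
Since $da=(\|G\|+\epsilon)\,du_1$ and $u\ge u_1$, integration gives $a\le2\omega\sqrt{u_1}+\epsilon u_1$. It follows that $\liminf_{\epsilon\downarrow0}u(t)\ge\T_\omega(t)$, and \eqref{eq:Phi} proves the first bound in \eqref{eq:modes}. In the limit we also have $\|G_t\|\le\omega/\sqrt{b(t)}$. Integrating \eqref{eq:flow} then gives $\|W_t\|\le a+2\omega\sqrt b\le3\omega\sqrt{\T_\omega}$.

\paragraph{Finite Arrival.}
Return to $\epsilon>0$ and put $\ell=2^i$. Integrate $z\Phi_t(z)E_0P_i(z-K_n)^{-1}$ around the circle of center $3\ell/2$ and radius $\ell$, with the resolvent restricted to the range of $P_i$. On this circle $|z|\le5\ell/2$, $\operatorname{Re}z\ge\ell/2$, and the restricted resolvent has norm at most $2/\ell$. Hence $\|G_tP_i\|\le5\ell e^{-u\ell/2}\|E_0P_i\|$. Summing over $i$ and using $da\le(\|G\|+\epsilon)\,du$ gives:
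\[
a(t)\le10\sum_i\|E_0P_i\|+\epsilon\,u(t).
\]
If $a(t)$ exceeds the first term, then $u(t)\to\infty$ as $\epsilon\downarrow0$. Equation \eqref{eq:Phi} then gives $E_t=0$ in the limit. \qed

\section{Proofs of the general recovery bounds}
\label{app:delay}
Under \eqref{eq:separated}, we have $E_0P=\Delta$ and $1-\mem(t)=\langle E_tP,\Delta\rangle_n/\|\Delta\|_n^2$. In particular, $\mem(0)=0$.

\paragraph{Proof of Proposition~\ref{prop:delay}.}
Apply \eqref{eq:modes} to the flow restarted at time $s$, in an eigenbasis adapted to $P$. For $t\ge s$ this gives:
\begin{equation}
\|E_tP\|_n\le e^{-\mu_-(b(t)-b(s))}\|E_sP\|_n .
\label{eq:band}
\end{equation}
Taking $s=0$ shows that $\|E_tP\|_n\le\|\Delta\|_n$. Thus, almost everywhere:
\[
\frac{d}{dt}\mem(t)=\frac{\dot a\,\langle\pol(G_t),\Delta K_n\rangle+\dot b\,\langle E_tPK_n,\Delta\rangle_n}{\|\Delta\|_n^2}\le\alpha(t)\nu+(1-\alpha(t))\gamma\mu_+.
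\]
Integration from $t_s$ proves the lower bound in \eqref{eq:delay}. Integration from zero gives $\mem(t)\le\nu t$ for $t\le t_s$, which proves the stated sufficient condition. For the upper bound, \eqref{eq:band} gives $1-\mem(t)\le\varrho_se^{-\mu_-b(t)}$ for $t\ge t_s$, and $b(t)\ge\gamma(t-t_s-A_\infty)$. The converse follows from the last assertion of Lemma~\ref{lem:flow}. \qed

\paragraph{Proof of Proposition~\ref{prop:momentum}.}
Put $\gamma_t=\gamma(1-\alpha_t)$ and $\vartheta=(1+\beta)/2$. Both momentum rules satisfy:
\[
\sum_iw_i=1,\qquad w_0\ge1-\beta,\qquad\sum_iw_i\vartheta^{-i}\le2.
\]
For heavy-ball weights the last sum equals $2\vartheta$. The Nesterov weights are a convex combination of these and a unit mass at zero.

Let $0\le\gamma\lambda\le(1-\beta)/4$. Define $e_t=e_{t,s}(\lambda)$ by $e_t=0$ for $t<s$, $e_s=1$, and $e_{t+1}=e_t-\gamma_t\lambda\sum_iw_ie_{t-i}$ for $t\ge s$. We claim that for $t\ge s$:
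\begin{equation}
\max\{\vartheta e_t,\ e_t-\gamma_t\lambda\}\le e_{t+1}\le(1-w_0\gamma_t\lambda)\,e_t .
\label{eq:impulse}
\end{equation}
If this holds at all earlier times, then $0\le e_{t-i}\le\min\{1,\vartheta^{-i}e_t\}$. Hence $w_0e_t\le\sum_iw_ie_{t-i}\le\min\{1,2e_t\}$. Since $1-2\gamma\lambda\ge\vartheta$, the claim follows by induction.

The recursion defines $e_{t,s}$ as a polynomial in $\lambda$. Treating the realized directions as inputs, superposition gives:
\begin{equation}
E_t=\Wemp\,e_{t,0}(K_n)-\eta\sum_{s<t}\alpha_sX_s\,e_{t,s+1}(K_n).
\label{eq:duhamel}
\end{equation}
On $[\mu_-,\mu_+]$, \eqref{eq:impulse} gives $e_{t,0}\ge1-\gamma\mu_+t$ and $0\le e_{t,s}\le\bar e_{t,s}:=\prod_{s\le i<t}(1-w_0\gamma_i\mu_-)$. Pair \eqref{eq:duhamel} with $\Delta K_n$ and use $\|\Delta K_ne_{t,s}(K_n)\|_*\le\bar e_{t,s}\|\Delta K_n\|_*$. We obtain:
\[
\mem(t)\le\gamma\mu_+t+\nu A,\qquad 1-\mem(t)\le\bar e_{t,0}+\nu\sum_{s<t}\alpha_s\bar e_{t,s+1}.
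\]
The first inequality proves the lower bound. Telescoping gives $\sum_{t\ge s}\gamma_t\bar e_{t,s}\le1/(w_0\mu_-)$. Multiply the second inequality by $\gamma_t$ and sum over $t<\tau_\theta$. This yields $(1-\theta)\gamma(\tau_\theta-A)\le(1+\nu A)/(w_0\mu_-)$, which proves the upper bound. \qed

\section{Structure of the random-feature problem}
\label{app:static}
For random quantities, $O(\cdot)$ denotes a bound with a fixed constant that holds with probability tending to one, and $o(\cdot)$ is meant in probability. Expectations include $F$ unless we condition on it.

We may assume that $d^k=O(n)$ and $n=o(d^{k+1})$ for a fixed integer $1\le k\le C_0$. Indeed, every subsequence has a further subsequence of this form. The implicit constant in $d^k=O(n)$ affects only $o(\cdot)$ terms below, so one constant $C$ serves all subsequences in Theorem~\ref{thm:curve}.

By rotation invariance we take $\Sigma$ diagonal. Write $g=g_k$ and define:
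\[
B=\Sigma(\Sigma+\sigma^2I)^{-1},\qquad S=\diag(s_j)=\sqrt{n\Sigma/g},\qquad M=\diag(\mu_j)=\tfrac gn(I-B).
\]
Then $MS^2=\sigma^2B$. Let $\delta=x-By=(I-B)x-\sigma B\varepsilon$. Under the population law, $\delta$ is $\mathcal N(0,\sigma^2B)$ and independent of $y$. Put $\Gamma=\Eh[\delta\phi^\top]$ and $\|f\|_\emp^2=\Eh|f|^2$, so that $\|X\phi\|_\emp=\|X\|_n$.

\begin{lemma}[Explicit readouts]
\label{lem:readouts}
There are matrices $U,V\in\mathbb R^{d\times p}$ such that:
\begin{align}
&\|U\|=O(\sqrt d),\qquad\|\Wpop-U\|_n+\|\Wpop-U\|_K=o(\sqrt d),\qquad\|\Wpop\|_K^2=\Theta(d),\label{eq:R1}\\
&\|\Wemp-V\|_n=o(\sqrt d),\qquad\|VV^\top-S^2\|_F=o(n\sqrt d),\qquad\|\Wemp K_n^{1/2}\|=O(1),\label{eq:R2}\\
&\|\Delta\phi-\delta\|_\emp=o(\sqrt d),\qquad\|\Delta\|_n^2=\textstyle\sum_j\mu_js_j^2+o(d),\qquad\|\Gamma\|_F^2=O(d/n).\label{eq:R3}
\end{align}
If also $d^k=o(n)$, then:
\begin{equation}
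\|(\Gamma-MV)(K_n+I/n)^{-1/2}\|_F=o(\sqrt d).
\label{eq:R4}
\end{equation}
\end{lemma}

\paragraph{Proof.}
The singular values of an $m\times d$ standard Gaussian matrix, $m\ge d$, lie within $\sqrt d+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ \citep{davidson2001}. Hence $\widehat\Sigma=\Eh[xx^\top]$ satisfies $\|\widehat\Sigma-\Sigma\|=o(1)$, and $\|F\|^2=O(p/d)$. The latter gives $|\phi(y)|^2=O(1+|y|^2/d)$ uniformly in $y$. Also $\Pr(|x|^2>Cd)\le e^{-d}$ for large $C$, so $\max_i|x_i|^2=O(d)$.

\emph{Step 1: high-degree features.}
Let $\xi_i\sim\mathcal N(0,I_d)$ be the rows of $\sqrt dF$. Write $\ell=|y|/\sqrt d$ and $\hat y=y/|y|$, and define:
\[
\phi^\hi(y)_i=p^{-1/2}f_\ell(\langle\xi_i,\hat y\rangle),\qquad f_\ell(z)=\act(\ell z)-\sum_{m\le k}h_m(\ell)\mathrm{He}_m(z).
\]
The activation is Lipschitz, so every fixed Gaussian moment norm of $f_\ell$ is $O(1+\ell)$. For the same reason, the coefficient sequence $(h_m(\ell))_m$ is Lipschitz in $\ell$ in Euclidean norm. By Jensen's inequality, every fixed moment of $|\phi^\hi(y)|$ and of $|\phi(y)|$ is bounded.

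Given $y$ and $y'$, the inner product $\langle\phi^\hi(y),\phi^\hi(y')\rangle$ is an average of $p$ independent terms. Its variance is at most $C(1+\ell)^2(1+\ell')^2/p$, and its mean is:
\begin{equation}
\sum_{m>k}h_m(\ell)h_m(\ell')\langle\hat y,\hat y'\rangle^m.
\label{eq:kernel}
\end{equation}
This mean has absolute value at most $C(1+\ell)(1+\ell')|\langle\hat y,\hat y'\rangle|^{k+1}$. For independent population inputs, (A2) and the moments of a uniform unit vector give $\E\langle\hat y,\hat y'\rangle^{4k+4}=O(d^{-2k-2})$. With $K^\hi=\E[\phi^\hi\phi^{\hi\top}\mid F]$, Cauchy--Schwarz yields:
\begin{equation}
\E\|K^\hi\|_F^2=\E\langle\phi^\hi(y),\phi^\hi(y')\rangle^2=O(d^{-k-1}+p^{-1})=o(1/n).
\label{eq:HS}
\end{equation}

\emph{Step 2: removing a subspace of low dimension.}
Consider the vectors $(f(\xi_i))_{i\le p}$, where $f$ ranges over polynomials of degree at most $k$, together with the rows of $\E[y\phi(y)^\top\mid F]$. Let $\Pi$ be the orthogonal projection onto their span. It depends only on $F$ and has rank at most $D=\binom{d+k}k+d=O(d^k)$. Put $Q=I-\Pi$ and $\psi=Q\phi=Q\phi^\hi$.

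The conditional means of $x$ and $\varepsilon$ given $y$ are linear in $y$. Also $\|QK^\hi Q\|_F\le\|K^\hi\|_F$. For independent population inputs $y,y'$ we therefore have:
\begin{equation}
\E[x\psi^\top\mid F]=\E[\varepsilon\psi^\top\mid F]=0,\qquad\E\langle\psi(y),\psi(y')\rangle^2=o(1/n).
\label{eq:off}
\end{equation}
Now let $y,y'$ be two independent corruptions of the same $x$. Then $\ell,\ell'\to\rho$ and $\langle\hat y,\hat y'\rangle\to q/\rho^2$ in probability, so \eqref{eq:kernel} tends to $g$. The projection removes a negligible part, since $\E|\Pi\phi^\hi|^2\le\sqrt D\,\E\|K^\hi\|_F=o(1)$. Thus $\langle\psi(y),\psi(y')\rangle\to g$ in probability, and bounded moments give:
\begin{equation}
\E\big(\langle\psi(y),\psi(y')\rangle-g\big)^4=o(1).
\label{eq:on}
\end{equation}

\emph{Step 3: the population readout.}
Set $U=\rho d\,(h_1(\rho)\sqrt p)^{-1}BF^\top$, so that $\|U\|=O(\sqrt d)$. Then:
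\[
U\phi(y)=\frac{\rho\sqrt d}{h_1(\rho)}\,B\cdot\frac1p\sum_{i\le p}\xi_i\,\act(\ell\langle\xi_i,\hat y\rangle).
\]
Given $y$, this vector has mean $\rho\sqrt d\,(h_1(\ell)/h_1(\rho))B\hat y$ and total variance at most $C(1+\ell)^2d^2/p$. Since $By=\ell\sqrt d\,B\hat y$ and $\ell\to\rho$ in $L^2$, we get $\E|U\phi-By|^2=o(d)$.

Given $F$, the readout $\Wpop$ minimizes $\E[|W\phi-By|^2\mid F]$, so it obeys the same bound. Both readouts are independent of the training set, so their expected empirical errors equal their population errors. Markov's inequality and $\E|By|^2=\Theta(d)$ prove \eqref{eq:R1} and give $\|\Wpop\phi-By\|_\emp=o(\sqrt d)$.

\emph{Step 4: the empirical readout.}
Let $\bar\psi(x)=\E_\varepsilon\psi(x+\sigma\varepsilon)$ and $V=g^{-1}\sum_ix_i\bar\psi(x_i)^\top=(n/g)\Eh[x\psi^\top]$. At $y=x_1+\sigma\varepsilon$:
\[
g\,(V\phi(y)-x_1)=x_1\big(\langle\bar\psi(x_1),\psi(y)\rangle-g\big)+\sum_{i\ge2}x_i\langle\bar\psi(x_i),\psi(y)\rangle.
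\]
The first term has mean square $o(d)$ by Jensen, Cauchy--Schwarz and \eqref{eq:on}. Given $(F,y)$, the remaining terms are independent and centered by \eqref{eq:off}. Their sum has mean square at most $n\,\E[|x'|^2\langle\psi(y'),\psi(y)\rangle^2]$, where $(x',y')$ is an independent population pair. The event $|x'|^2\le Cd$ contributes $o(d)$ by \eqref{eq:off}. Its complement contributes $O(nde^{-d/2})$ by Cauchy--Schwarz. Thus:
\[
\|\Wemp\phi-x\|_\emp\le\|V\phi-x\|_\emp=o(\sqrt d).
\]
Next, $V\psi=V\phi$ gives $VV^\top-(n/g)\widehat\Sigma=(n/g)\Eh[(V\phi-x)x^\top]$. The Frobenius norm of this matrix is at most $(n/g)\|\widehat\Sigma\|^{1/2}\|V\phi-x\|_\emp=o(n\sqrt d)$. Finally, $\Wemp\phi$ is the coordinatewise orthogonal projection of $x$ onto the feature span, so $\Wemp K_n\Wemp^\top\preceq\widehat\Sigma$. This proves \eqref{eq:R2}.

\emph{Step 5: the fluctuation.}
Steps 3 and 4 give the first claim of \eqref{eq:R3}. The second follows from $\|\delta\|_\emp^2=\tr[(I-B)^2\widehat\Sigma+\sigma^2B^2]=\sigma^2\tr B+o(d)$.

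For the third, write $\Gamma=n^{-1}\sum_i\Gamma_i$, where $\Gamma_i=\E_\varepsilon[\delta\phi^\top]$ at $x=x_i$. Given $F$, these matrices are independent and centered. Uniformly in $i$ we have $\|\Gamma_i\|_F^2\le\E_\varepsilon|\delta|^2\,\E_\varepsilon|\phi|^2=O(d)$, so the diagonal terms of $\|\Gamma\|_F^2$ total $O(d/n)$. The sum of the off-diagonal terms has mean square at most:
\[
2n^{-2}\,\E\langle\Gamma_1,\Gamma_2\rangle^2\le2n^{-2}\,\E\langle\delta,\delta'\rangle^2\,\E\langle\phi(y),\phi(y')\rangle^2=O(d/n^2).
\]
That sum is therefore $o(d/n)$.

\emph{Step 6: proof of \eqref{eq:R4}.}
By the definitions of $\delta$, $M$ and $V$:
\[
\Gamma-MV=\Gamma\Pi-\sigma B\,\Eh[\varepsilon\psi^\top].
\]
Given $F$, the matrix $\Eh[\varepsilon\psi^\top]$ is an average of independent centered terms. Bessel's inequality gives $\|\E_\varepsilon[\varepsilon\psi^\top]\|_F^2\le\E_\varepsilon|\psi|^2$, so this average has mean square $O(1/n)$. After multiplication by $(K_n+I/n)^{-1/2}$, its mean square is $O(1)=o(d)$.

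For $\Gamma\Pi$, draw one corruption $y_i$ of each $x_i$. Let $\delta_i=x_i-By_i$, and let $H\in\mathbb R^{n\times p}$ have rows $\phi(y_i)^\top$. The noise averages of $n^{-1}\sum_i\delta_i\phi(y_i)^\top\Pi$ and $H^\top H/n$ are $\Gamma\Pi$ and $K_n$. For $Y\succ0$, the function $\tr(ZY^{-1}Z^\top)=\sup_X\{2\langle X,Z\rangle-\langle XY,X\rangle\}$ is jointly convex in $(Z,Y)$. The $\delta_i$ are centered, and independent of each other and of $(F,H)$. Jensen's inequality therefore gives:
\[
\E\|\Gamma\Pi(K_n+I/n)^{-1/2}\|_F^2\le\frac{\sigma^2\tr B}n\,\E\|H\Pi(H^\top H+I)^{-1/2}\|_F^2.
\]
Let $\widetilde\Pi$ project onto the column space of $H\Pi$. It has rank at most $D$, and $H\Pi=\widetilde\Pi H-\widetilde\Pi HQ$. Hence:
\[
\|H\Pi(H^\top H+I)^{-1/2}\|_F^2\le2D+2\tr(\widetilde\Pi HQH^\top)\le2D+2\sqrt D\,\|HQH^\top\|_F.
\]
The entries of $HQH^\top$ are $\langle\psi(y_i),\psi(y_j)\rangle$, so \eqref{eq:off} gives $\E\|HQH^\top\|_F^2=O(n)$. The expectation on the left of the previous Jensen bound is thus $O(d\sqrt{D/n})$, which is $o(d)$ when $d^k=o(n)$. \qed

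\paragraph{The Disjoint-Channel Hypothesis Fails.}
The second-moment matrices of $By$ and $\delta$ under $\Eh$ both dominate $\sigma^2B^2\succeq cI$. These two functions lie within $o(\sqrt d)$ of $\Wpop\phi$ and $\Delta\phi$, respectively. Projecting onto the left kernels of $\Wpop$ and $\Delta$ shows that both kernels have dimension $o(d)$. This proves the rank claim in Section~\ref{sec:intro}.

\begin{lemma}[Approximate slow channels]
\label{lem:channels}
Suppose that $d^k=o(n)$. Let $P$ be the spectral projection of $K_n$ for $[\frac12\min_j\mu_j,\,2\max_j\mu_j]$. There is $\Omega\in\mathbb R^{d\times p}$ with $\Omega P=\Omega$ and $\|\Omega\|\le1$ such that:
\[
\|\Omega\|_F^2=d-o(d),\qquad\|\Omega K_n-M\Omega\|_F=o(\sqrt d/n),\qquad
\|\Delta-S\Omega\|_n+\|\Wemp P-S\Omega\|_n=o(\sqrt d).
\]
\end{lemma}

\paragraph{Proof.}
Put $Y=V-U$. Lemma~\ref{lem:readouts} gives $\|Y-\Delta\|_n+\|Y\phi-\delta\|_\emp=o(\sqrt d)$. We have the identity:
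\[
YK_n-MY=\Eh[(Y\phi-\delta)\phi^\top]+(\Gamma-MV)+MU.
\]
Multiply on the right by $(K_n+I/n)^{-1/2}$. Each term then has Frobenius norm $o(\sqrt d)$: the first by Bessel's inequality, the second by \eqref{eq:R4}, and the third because $\sqrt n\|MU\|_F=O(d/\sqrt n)$. In an orthonormal eigenbasis $(\lambda_i,v_i)$ of $K_n$, this says:
\[
\sum_{i,j}\frac{(\lambda_i-\mu_j)^2}{\lambda_i+1/n}\,(Yv_i)_j^2=o(d).
\]
Outside the band, $|\lambda_i-\mu_j|\ge\frac12\max\{\lambda_i,\mu_j\}$, so the fraction is at least $c(\lambda_i+1/n)$. Inside the band, its denominator is $O(1/n)$. Consequently:
\begin{equation}
\|Y(I-P)\|_n^2+\tfrac1n\|Y(I-P)\|_F^2+n\|YPK_n-MYP\|_F^2=o(d).
\label{eq:localize}
\end{equation}

Let $\Omega_0=S^{-1}YP$. By \eqref{eq:localize} and $\|U\|_F=O(d)$, we have $\|\Omega_0-S^{-1}V\|_F=o(\sqrt d)$. By \eqref{eq:R2}, the vector of the $d$ singular values of $S^{-1}V$ is within $o(\sqrt d)$ of the all-ones vector. The ordered singular-value vector is $1$-Lipschitz in Frobenius norm \citep{mirsky1960}, so the same holds for $\Omega_0$. Hence $\Omega=\pol(\Omega_0)$ has rank $d-o(d)$ and satisfies $\|\Omega-\Omega_0\|_F=o(\sqrt d)$.

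The rows of $\Omega$ and $\Omega_0$ lie in the range of $P$, where $K_n$ has norm $O(1/n)$. Together with \eqref{eq:localize}, this proves the bounds on $\Omega K_n-M\Omega$ and $\Delta-S\Omega$. For the last bound, write:
\[
\Wemp P-S\Omega=(\Wpop-U)P+UP+(\Delta-S\Omega)P,
\]
and note that $\|UP\|_n=O(d/\sqrt n)=o(\sqrt d)$. \qed

\section{Proofs of the memorization curve and the threshold}
\label{app:main}
The next lemma is deterministic. It transfers approximate eigenvector relations to the nonlinear flow.

\begin{lemma}[Stability uniformly in time]
\label{lem:stability}
Let $\|\Omega\|\le1$, with rows $\Omega_j$, and put $\zeta_j=|\Omega_jK_n-\mu_j\Omega_j|/\mu_j$. Let $R_t=\diag(r_j(t))$ with $r_j$ as in \eqref{eq:curve}, and let $Z_t=R_tS\Omega$. For every schedule and all $t\ge t_0\ge0$:
\[
\|E_t-Z_t\|_n^2\le\|E_{t_0}-Z_{t_0}\|_n^2+\sum_j\mu_js_j^2\big(1-|\Omega_j|^2+2\zeta_j+\tfrac14\zeta_j^2\big).
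\]
\end{lemma}

\paragraph{Proof.}
Each $r_j$ starts at one and satisfies, almost everywhere:
\begin{equation}
\dot r_j=-\dot a\,\mathbf 1_{\{r_j>0\}}/s_j-\dot b\,\mu_jr_j.
\label{eq:scalar}
\end{equation}
Multiplying by $r_j$ and integrating gives:
\begin{equation}
\int_0^\infty r_j\,da\le\frac{s_j}2,\qquad\int_0^\infty r_j^2\,db\le\frac1{2\mu_j}.
\label{eq:budgets}
\end{equation}
Put $J=\diag(\mathbf 1_{\{r_j>0\}})$, $\Xi=\Omega K_n-M\Omega$ and $\Lambda=\pol(G)$. Then $\dot Z=-\dot aJ\Omega-\dot bMZ$ and $ZK_n=MZ+RS\Xi$. Therefore:
\[
\tfrac12\tfrac d{dt}\|E-Z\|_n^2=\dot a\,\langle\Lambda-J\Omega,\,ZK_n-G\rangle+\dot b\,\langle G-MZ,\,ZK_n-G\rangle.
\]
Since $\|J\Omega\|\le1$, we have $\langle\Lambda-J\Omega,G\rangle=\|G\|_*-\langle J\Omega,G\rangle\ge0$. All rows of $\Lambda$ and $\Omega$ have norm at most one. The coefficient of $\dot a$ is thus at most:
\[
\sum_jr_js_j\langle\Lambda_j-\Omega_j,\ \mu_j\Omega_j+\Xi_j\rangle\le\sum_jr_js_j\mu_j\big(1-|\Omega_j|^2+2\zeta_j\big).
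\]
The coefficient of $\dot b$ equals $-\|G-MZ\|_F^2+\langle G-MZ,RS\Xi\rangle$, which is at most $\frac14\sum_jr_j^2s_j^2\mu_j^2\zeta_j^2$. Integrating with \eqref{eq:budgets} proves the lemma. \qed

\paragraph{Proof of Theorem~\ref{thm:curve}.}
Every error term below is bounded by a quantity depending only on $F$ and the training set. The estimates are therefore uniform in gains, schedules and time, and convergence in probability supplies a deterministic sequence $\epsilon_d$.

By \eqref{eq:R2}, Lemma~\ref{lem:flow} applies with a constant $\omega$. Thus $\T_\omega\asymp\T$, $\|W_t\|\le C\sqrt{\T}$ and $\|E_t\|_n\le\omega\sqrt d$. Since $\lambda e^{-2\lambda s}\le1/s$, \eqref{eq:modes} also gives, for every matrix $X$:
\begin{equation}
\|E_t\|_n\le\|\Wemp e^{-\T_\omega K_n}\|_n\le\|\Wemp-X\|_n+C\|X\|_F/\sqrt{\T}.
\label{eq:oracle}
\end{equation}
By \eqref{eq:R3}, $\|\Delta\|_n^2=\Theta(d)$.

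(i) Take $X=V$ in \eqref{eq:oracle}. By \eqref{eq:R2}, $\|V\|_F^2=O(nd)$. The lower bound follows from $1-\mem(t)\le\|E_t\|_n/\|\Delta\|_n$. For the upper bound, $\|W_t-\Wpop\|_n=O(\sqrt d)$, so \eqref{eq:R1} and \eqref{eq:R3} give:
\[
\langle W_t-\Wpop,\Delta\rangle_n=\langle W_t-U,\Gamma\rangle+o(d),\qquad
|\langle W_t-U,\Gamma\rangle|\le\sqrt d\,\|W_t-U\|\,\|\Gamma\|_F\le Cd\,\frac{\sqrt\T+\sqrt d}{\sqrt n}.
\]
Hence $|\mem(t)|\le C\sqrt{\T/n}+o(1)$.

(ii) Taking $X=U$ in \eqref{eq:oracle} gives $\|E_t\|_n\le\|\Delta\|_n+Cd/\sqrt\T+o(\sqrt d)$. Since $W_t-\Wpop=\Delta-E_t$, for $\T\ge d$ we obtain:
\begin{equation}
\|W_t-\Wpop\|_n^2=\|E_t\|_n^2-(1-2\,\mem(t))\|\Delta\|_n^2\le Cd\big(\sqrt{d/\T}+\sqrt{\T/n}\big)+o(d).
\label{eq:burnin}
\end{equation}
Given $F$, the matrix $K_n$ is an average of independent terms with mean $K$. Thus $\E\|K_n-K\|_F^2\le\E|\phi|^4/n=O(1/n)$. For $d\le\T\le d(n/d)^{1/4}$ it follows that:
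\[
\big|\|W_t-U\|_K^2-\|W_t-U\|_n^2\big|\le\sqrt d\,\|W_t-U\|^2\,\|K_n-K\|_F\le Cd^{3/2}(n/d)^{1/4}\|K_n-K\|_F=o(d).
\]
Combining this with \eqref{eq:R1} and \eqref{eq:burnin} proves (ii).

(iii) Choose $t_0$ with $\T(t_0)=\sqrt{nd}$, which exists because $\T$ is continuous and increases to infinity. For $t\le t_0$, the proof of (i) gives $\mem(t)=o(1)$. Equation \eqref{eq:scalar} gives $1-r_j\le a/s_j+\mu_jb=o(1)$ uniformly in $j$. This proves \eqref{eq:curve} up to time $t_0$.

Take $\Omega$ from Lemma~\ref{lem:channels}. By \eqref{eq:burnin}, $\|E_{t_0}-\Delta\|_n=o(\sqrt d)$, and hence $\|E_{t_0}-Z_{t_0}\|_n=o(\sqrt d)$. Lemma~\ref{lem:channels} gives $\sum_j(1-|\Omega_j|^2)=o(d)$ and $\sum_j\zeta_j^2=o(d)$, so also $\sum_j\zeta_j=o(d)$. Since $\mu_js_j^2\le\sigma^2$, Lemma~\ref{lem:stability} yields $\sup_{t\ge t_0}\|E_t-Z_t\|_n=o(\sqrt d)$. For all $t\ge t_0$ we conclude that:
\[
(1-\mem(t))\|\Delta\|_n^2=\langle R_tS\Omega,S\Omega\rangle_n+o(d)=\sum_j\mu_js_j^2\,r_j(t)+o(d).
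\]
Dividing by the expression for $\|\Delta\|_n^2$ in \eqref{eq:R3} completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:threshold}.}
Let $m(t)=1-\sum_j\pi_jr_j(t)$, so that $|\mem-m|\le\epsilon_d$. Equations \eqref{eq:curve} and \eqref{eq:scalar} imply:
\begin{equation}
\max\big\{\Psi(a(t)),\ 1-e^{-b(t)\min_j\mu_j}\big\}\le m(t)\le\Psi(a(t))+b(t)\max_j\mu_j.
\label{eq:sandwich}
\end{equation}
Almost everywhere, $\Psi'(a)=\sum_{s_j>a}\pi_j/s_j\ge(1-\Psi(a))/\max_js_j$. Since $a_\theta\asymp\max_js_j$, there is a constant $c>0$ with $\Psi((1-\kappa)a_\theta)\le\theta-c$ and $\Psi((1+\kappa)a_\theta)\ge\theta+c$.

(i) Every $\mu_j$ is $\Theta(1/n)$, so \eqref{eq:sandwich} gives $b(\tau_\theta)=\Theta(n)$. Moreover, $\gamma t=b(t)+O(\sqrt n)$ for all $t$.

(ii) The first claim follows from the lower bound in \eqref{eq:sandwich}. For pure polar flow, $m(t)=\Psi(\eta t)$. The bound on $\Psi'$ then gives $|\eta\tau_\theta-a_\theta|=O(\epsilon_d\sqrt n)$.

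(iii) By (i), the crossing occurs after $t_1$ and at $b=\Theta(n)$. For $t\ge t_1$ with $b(t)=O(n)$, we have $\int_0^te^{\mu_jb}\,da=a_\infty+o(\sqrt n)$ uniformly in $j$. On this range:
\[
1-\mem(t)=\sum_j\pi_j[1-a_\infty/s_j]_+\,e^{-\mu_jb(t)}+o(1).
\]
The sum is at least $1-\theta+c$ at $b=0$, and it decreases at rate $\Theta(1/n)$ while $b=O(n)$. Hence $b_\theta=\Theta(n)$ and $b(\tau_\theta)=b_\theta+o(n)$.

(iv) Take $P$ and $\Omega$ from Lemma~\ref{lem:channels}. Split $\Wemp$ into $\Wemp(I-P)$ and $\widetilde\Delta=\Wemp P$. This split satisfies \eqref{eq:separated} exactly, with $\mu_\pm=\Theta(1/n)$, and it does not change the iterates. Lemma~\ref{lem:channels} gives $\|\widetilde\Delta-\Delta\|_n=o(\sqrt d)$ and $\|\widetilde\Delta K_n-MS\Omega\|_F=o(\sqrt{d/n})$. Thus $\|\widetilde\Delta K_n\|_*\le\sum_j\mu_js_j+o(d/\sqrt n)$, and the corresponding constant satisfies:
\[
\widetilde\nu\le(1+o(1))\,\eta\sum_j\pi_j/s_j .
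\]
Since $\|E_t\|_n^2\le L_n(W_t)=O(d)$, the memorization curves defined by $\Delta$ and $\widetilde\Delta$ differ by $o(1)$ uniformly in $t$. Apply Proposition~\ref{prop:momentum} to the new split at the levels $\theta\pm c'$, for a small constant $c'>0$. As $A=O(\sqrt n)$, both crossing times are $\Theta(n)$, and $\tau_\theta$ lies between them.

Finally, if $\gamma\|K_n\|\le(1-\beta)/4$, then \eqref{eq:impulse} holds on the whole spectrum. Equation \eqref{eq:duhamel} gives $\|E_t\|_n\le\|\Wemp\|_n+\eta A\sqrt{\tr K_n}$. Since $\tr K_n=O(1)$, this is $O(\sqrt d)$ when $A=O(\sqrt d)$. The loss condition follows from $L_n(W_t)=\|E_t\|_n^2+L_n(\Wemp)$ and $L_n(\Wemp)=o(d)$. \qed

\end{document}
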